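# The Minimax Exponent for Threshold Surfaces in Gaussian Spatio-Temporal Threshold Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A first-order vector threshold autoregression is observed for $T$ periods at $N=T^{\nu+o(1)}$ evenly spread sites in a fixed planar region. The noise is Gaussian and spatially dependent, and the regression function jumps at a threshold $r(s)$ of Hölder smoothness $\beta>1$. For $\nu>2/\beta$, under stability and non-degeneracy conditions and with a regular initial state, we determine the exponent of the local minimax risk for estimating $r$ at a point. There are three phases. They are governed by the roughness index $H$ of the noise and by an index $\kappa\in[0,1]$ read off the moment Lyapunov function of the local dynamics. In every phase, pooling beats the single-site rate $1/T$ by a power of $T$, with or without a nugget effect. With a nugget, or with chaotic dynamics, the risk is $(NT)^{-\beta/(\beta+2)+o(1)}$, as for independent sites. When $H\kappa>0$, the gain from adding sites stops at $T^{-\beta/(H\kappa)+o(1)}$. One estimator, which uses $\beta$ but neither $H$ nor $\kappa$, attains the exponent in all phases.

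KEY WORDS: Boundary estimation; Chaos; Fixed-domain asymptotics; Minimax rate; Moment Lyapunov exponent; Nugget effect; Spatial smoothing; Threshold model.

## 1 Introduction

Ecological records often consist of many short series from neighbouring places. To study mink and muskrat in Canada, Zhang, Yao, Tong and Stenseth (2003) fitted a threshold autoregression (Tong, 1990) at each trading post and smoothed its parameters, thresholds included, over space. Their theorem concerns linear models. It shows that their smoother reduces the asymptotic variance only when there is a nugget effect, a conclusion they regarded as too pessimistic. Lu, Tjøstheim and Yao (2008) reached a similar conclusion for smoothers of parametric and nonparametric regression functions. Neither analysis covers a threshold, since the regression function is not differentiable in that parameter. This leaves a basic question about the fitted model unanswered: how much can strongly dependent neighbours tell us about the level at which a population changes regime?

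We answer this question at the level of exponents. Under the conditions of Section 3, the local minimax risk at a point equals, up to a factor $T^{o(1)}$,
$$
\max\Big\{(NT)^{-\frac{\beta}{\beta+2}},\ \ (N^{1-\kappa}T)^{-\frac{\beta}{(\beta+2)(1-\kappa)+H\kappa}},\ \ T^{-\frac{\beta}{H\kappa}}\Big\}. \tag{1.1}
$$
A term whose exponent has a zero denominator is omitted. The noise variogram is of order $\|s-s'\|^{2H}$, so that $H=0$ represents a nugget. The index $\kappa$ measures how rarely the dynamics magnify a small difference between two sites. It equals one for contracting dynamics and zero for chaotic dynamics, and every intermediate value occurs. In particular, chaos does the work of a nugget, even when the noise has analytic sample paths.

For one stationary series, the least squares estimator of a threshold converges at rate $1/T$ (Chan, 1993; Li and Ling, 2012). The first term of (1.1) is the classical rate for a boundary fragment estimated from $NT$ independent design points (Korostelev and Tsybakov, 1993). The closest statistical work we know is Lee and Wang (2023). They estimate a threshold function of a scalar index from a mixing field on a growing lattice, with a shrinking jump, and obtain a pointwise rate slower than root-$n$. Ditzen, Karavias and Westerlund (2026) estimate a threshold parameter in short panels with interactive effects. In our setting there is no spatial mixing and no factor structure, and the design points are generated by the dynamics. The second and third terms of (1.1) arise from these features and appear to be new.

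The mechanism behind $\kappa$ is known elsewhere. Zeros of moment Lyapunov functions determine tails of random linear recursions (Kesten, 1973) and the separation of nearby points in stochastic flows (Baxendale and Stroock, 1988). Kuramoto and Nakao (1997) and Nakao (1998) used simulation and multiplicative-noise approximations to describe power laws in arrays of maps driven by a smooth random field. Our proofs also borrow three devices: connecting words for irreducible matrix products (Feng, 2009), a stopping rule in the spirit of hyperbolic times (Alves, Bonatti and Viana, 2000), and the second-moment method for hitting probabilities (Kahane, 1985). We prove what we need of each.

Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 shows that all values of $\kappa$ occur. Section 5 returns to the mink and muskrat model. The proofs are in the Appendix.

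## 2 Methodology

### 2.1 Model

Let $\mathcal S=[0,1]^2$, and fix an interior point $s_0$. The state at location $s$ is a vector $Y_t(s)\in\mathbb R^q$, whose first coordinate $X_t(s)$ is the threshold variable. We assume that
$$
Y_{t+1}(s)=g\{Y_t(s),s\}+\varepsilon_{t+1}(s),\qquad t\ge0, \tag{2.1}
$$
$$
g(y,s)=a_k(s)+B_k(s)y\quad\text{if } r_{k-1}(s)<y_1\le r_k(s),\qquad k=1,\dots,K,
$$
where $-\infty=r_0<r_1(s)<\dots<r_{K-1}(s)<r_K=\infty$. We observe $Y_t(s)$ for $0\le t\le T$ and for $s$ in a set $\mathcal S_N$ of $N$ sites. One of the thresholds, written $r$, is to be estimated at $s_0$.

Let $b=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,L)$ consists of the functions on $\mathcal S$ whose derivatives up to order $b$ are bounded by $L$, and whose derivatives of order $b$ are $(\beta-b)$-Hölder with constant $L$. Our conditions are imposed on a reference model in which $r=r^\circ$.

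**C1** The fields $\varepsilon_1(\cdot),\varepsilon_2(\cdot),\dots$ are independent, identically distributed, centred and Gaussian. The matrix $\mathrm{Var}\{\varepsilon_t(s)\}$ is positive definite and continuous in $s$. The initial field $Y_0(\cdot)$ is non-random and bounded.

**C2** The functions $a_k$, $B_k$ and $r_1,\dots,r_{K-1}$ are Lipschitz, and $r^\circ\in\mathcal H(\beta,L/2)$ with $\beta>1$. A known compact interval $\mathcal I$ contains $r^\circ(s_0)$ in its interior and contains no other threshold at $s_0$.

The rate will depend on the local dynamics, so we measure risk over the neighbourhood
$$
\mathcal R_T=\{r\in\mathcal H(\beta,L):\ \|r-r^\circ\|_\infty\le1/\log T\}.
$$
The other components of the model are held fixed. Our estimator does not use them, whereas our lower bounds hold even if they are known.

### 2.2 Estimation

The estimator looks for a polynomial surface across which the mean response visibly jumps. Put $\ell=\lceil\log T\rceil$. Fix closed discs $D_1,\dots,D_J$ inside the unit disc, and a constant $C_0$, such that
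$$
|\phi(0)|\le C_0\max_i|\phi(z_i)| \tag{2.2}
$$
for every polynomial $\phi$ of degree at most $b$ and every choice of $z_i\in D_i$. Small discs around a set of interpolation nodes have this property. For $\beta=2$, three small discs surrounding the origin give $C_0=1$.

For a bandwidth $h$, let $\tau=\ell h^\beta$. A *candidate* is a polynomial $\phi$ of degree at most $b$ whose coefficients are integer multiples of $h^\beta$, with $\phi(0)\in\mathcal I$ and all other coefficients at most $\ell h$ in absolute value. Write $\phi_h(s)=\phi\{(s-s_0)/h\}$.

Partition $[-\ell,\ell]^{q-1}$ into cubes $U$ of side $\ell^{-2}$; the cubes are omitted when $q=1$. For each $\phi$, $i$ and $U$, define two windows
$$
\mathcal A^\pm=\big\{(s,y):\ s\in s_0+hD_i,\ \ \tau\le\pm\{y_1-\phi_h(s)\}\le3\tau,\ \ (y_2,\dots,y_q)\in U\big\}.
$$
A window is *visited* at time $t<T$ if it contains $(s,Y_t(s))$ for some $s\in\mathcal S_N$. At each of the first $\ell^4$ visiting times, record $Y_{t+1}(s)$ for the first such site in a fixed ordering. Let $\bar Y^\pm$ be the averages of these records. Each period contributes at most one record to an average, so spatial correlation cannot inflate its noise.

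The candidate is *accepted* if, for every $i$, there is a cube $U$ for which both windows have at least $\ell^4$ visiting times and $\|\bar Y^+-\bar Y^-\|>1/\ell$.

### 2.3 Bandwidth selection

Let $\hat h$ be the smallest power of two in $[N^{-1/2},\ell^{-3}]$ at which some candidate is accepted. Put $\hat r=\phi(0)$, where $\phi$ is the first candidate accepted at $\hat h$. If no candidate is ever accepted, put $\hat h=1$ and let $\hat r$ be the midpoint of $\mathcal I$. Apart from the data, the procedure uses only $\beta$ and $\mathcal I$.

## 3 Asymptotic properties

The selected bandwidth provides an error bound, whatever the spatial covariance may be.

**Theorem 1.** *Assume C1 and C2, and let $N$ be bounded by a power of $T$. For every $A>0$,*
$$
\sup_{r\in\mathcal R_T}P\big\{|\hat r-r(s_0)|>4C_0\,\ell\,\hat h^{\beta}\big\}=O(T^{-A}).
$$

To determine the rate we need further conditions, in which $c$ and $C$ are positive constants.

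**C3** Distinct sites are at least $cN^{-1/2}$ apart, and every point of $\mathcal S$ is within $CN^{-1/2}$ of a site. Moreover, $\log N/\log T\to\nu\in(2/\beta,\infty)$.

**C4** For some $H\in[0,1]$ and all $s\ne s'$,
$$
E\|\varepsilon_t(s)-\varepsilon_t(s')\|^2\le C\|s-s'\|^{2H},\qquad
\mathrm{Var}\{\varepsilon_t(s)\mid\varepsilon_t(s')\}\succeq c\|s-s'\|^{2H}I_q .
$$
Also $\|Y_0(s)-Y_0(s')\|\le C\|s-s'\|^H$, and $X_0(s)$ is bounded away from the thresholds for $s$ near $s_0$.

**C5** At $s_0$, the two affine maps adjacent to $r^\circ$ differ at some point $y^*$ with $y^*_1=r^\circ(s_0)$. There are a Lipschitz function $V(y)\ge c\|y\|$ and a number $\theta\in(0,1)$ such that $V\{g(y,s)\}\le\theta V(y)+C$ for all $y$ and $s$.

The noise conditions in C4 hold with $H=0$ for independent sites, and for any field containing an independent nugget with uniformly positive definite variance. They hold with $H\in(0,1]$ for the covariance $\Sigma\exp(-\|s-s'\|^{2H})$, which has no nugget. Condition C5 requires a jump at the threshold and stability far from the origin. Individual regimes may be expanding.

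The local dynamics are described by the chain $\xi_{t+1}=g(\xi_t,s_0)+\varepsilon_{t+1}(s_0)$ of the reference model. Let $B(y)$ be the matrix $B_k(s_0)$ of the regime containing $y$, and put
$$
\Pi_{i,j}=B(\xi_{j-1})\cdots B(\xi_i),\qquad \Pi_{j,j}=I_q .
$$
With $\xi_0=0$, define
$$
\Lambda(p)=\limsup_{j\to\infty}\frac1j\log E\|\Pi_{1,j}\|^p,\qquad
\kappa=\sup\{p\in(0,1]:\Lambda(p)<0\},
$$
where $\sup\emptyset=0$. The function $\Lambda$ is the moment Lyapunov function.

**C6** The matrices $B_1(s_0),\dots,B_K(s_0)$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^q$. The function $\Lambda$ has at most one zero in $(0,1]$.

The first requirement is automatic when $q=1$. The second holds whenever $\kappa>0$, by Hölder's inequality. It also holds for *chaotic* dynamics, by which we mean $\liminf_j j^{-1}E\log\|\Pi_{1,j}\|>0$. In that case Jensen's inequality gives $\Lambda>0$, and so $\kappa=0$. Since $\Lambda(p)/p$ is nondecreasing, C6 implies
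$$
\Lambda(p)<0\ \text{ for }0<p<\kappa,\qquad \Lambda(p)>0\ \text{ for }\kappa<p\le1. \tag{3.1}
$$

Finally, reading a fraction with zero denominator as $+\infty$, let
$$
\gamma=\min\Big\{\frac{1+\nu}{\beta+2},\ \ \frac{1+\nu(1-\kappa)}{(\beta+2)(1-\kappa)+H\kappa},\ \ \frac1{H\kappa}\Big\}. \tag{3.2}
$$

**Theorem 2.** *Assume C1–C6. As $T\to\infty$,*
$$
\inf_{\tilde r}\sup_{r\in\mathcal R_T}E|\tilde r-r(s_0)|=T^{-\beta\gamma+o(1)},\qquad
\sup_{r\in\mathcal R_T}E|\hat r-r(s_0)|=T^{-\beta\gamma+o(1)},
$$
*where the infimum is over all estimators.*

This is (1.1). In two cases the factor $T^{o(1)}$ can be sharpened and C6 dropped.

**Theorem 3.** *Assume C1–C5, and suppose that $H(1+\nu)<\beta+2$ or $\Lambda(1)<0$. Then both risks in Theorem 2 lie within a factor $(\log T)^C$ of*
$$
(NT)^{-\beta/(\beta+2)}+T^{-\beta/H},
$$
*where the second term is absent if $H=0$.*

**Remark 1.** Table 1 shows the three phases for $\beta=2$. In general $\gamma\ge\min\{(1+\nu)/(\beta+2),1/H\}>1/\beta$, so pooling improves on $1/T$ by a power of $T$. Thus the need for a nugget, found by Zhang *et al.* (2003) for smoothed regression coefficients, does not extend to thresholds. When $H\kappa=0$, the exponent for independent sites holds for every $\nu$ allowed by C3. When $H\kappa>0$, it fails as soon as $\nu>(\beta+2)/H-1$.

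Table 1: Minimax risk, up to $T^{o(1)}$, for $\beta=2$ and $H\kappa>0$

| Number of sites, $N=T^{\nu}$ | Risk |
|---|---|
| $1<\nu\le 4/H-1$ | $(NT)^{-1/2}$ |
| $4/H-1\le\nu\le 4/(H\kappa)$ | $(N^{1-\kappa}T)^{-2/\{4(1-\kappa)+H\kappa\}}$ |
| $\nu\ge 4/(H\kappa)$ | $T^{-2/(H\kappa)}$ |

**Remark 2.** The following heuristic guides the proof. A bump of width $h$ and height $\delta=h^\beta$ in the threshold changes the data only if there is a *near miss*, that is, an observation under the bump with $|X_t(s)-r(s)|\le\delta$. The noise spreads the values at these sites over a range $\eta=h^H$. The dynamics stretch this range to $x\ge\eta$ with probability about $(\eta/x)^\kappa$. A cloud of width $x$ produces a near miss with probability about $\min(x,w)$, where $w=\min(1,Nh^2\delta)$. Maximising over $x$ gives $\min(w,w^{1-\kappa}\eta^\kappa)$ per period, and equating this to $1/T$ gives (3.2). When $\kappa<1$, the information in the last two phases therefore comes from rare episodes in which neighbouring sites drift apart.

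**Remark 3.** The results concern rates for first-order models with Gaussian noise and a regular non-random start. We do not obtain a limiting distribution. Outside Theorem 3, we do not identify the subpolynomial factor.

## 4 Examples

In both examples $q=1$, the reference map is the same at all locations, and the noise covariance is $\sigma^2\exp(-\|s-s'\|^{2H})$ with $H\in(0,1]$. The thresholds are $-1$, $0$ and $1$, the last being the target. We take $Y_0\equiv1/2$ and $V(y)=|y|$.

**Example 1.** Consider the hump-shaped map
$$
g(y)=\tfrac34-\tfrac32|y|\quad\text{for }-1<y\le1,\qquad g(y)=0\quad\text{otherwise}.
$$
Here $|\Pi_{1,j}|$ equals $(3/2)^{j-1}$ if $\xi_1,\dots,\xi_{j-1}$ all lie in $(-1,1]$, and is zero otherwise. Hence $\Lambda(p)=p\log(3/2)-\omega(\sigma)$, where $\omega(\sigma)>0$ is the exponential rate of escape from this interval.

The function $\omega$ is continuous, because the log transition density is continuous in $\sigma$ uniformly on $[-1,1]^2$. It tends to zero as $\sigma\to0$, since $|g|\le3/4$, and to infinity as $\sigma\to\infty$. Therefore $\kappa=\min\{1,\omega(\sigma)/\log(3/2)\}$ takes every value in $(0,1]$.

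**Example 2.** Keep the same map on $(-1,1]$, but put $g(y)=y/2$ outside it. The excess $m_t=(|\xi_t|-3/4)_+$ satisfies $m_{t+1}\le m_t/2+|\varepsilon_{t+1}|$. Thus $Em_t\le2\sigma$ and $P(|\xi_t|>1)\le8\sigma$. For $\sigma\le1/32$,
$$
E\log|B(\xi_t)|\ge\tfrac34\log\tfrac32-\tfrac14\log2>0 .
$$
The dynamics are chaotic, so $\kappa=0$. Under C3 the minimax risk is $(NT)^{-\beta/(\beta+2)+o(1)}$, even for the analytic noise obtained with $H=1$.

## 5 The food-chain model for mink and muskrat

The model of Zhang *et al.* (2003, §5) has one threshold for each species, both in log muskrat abundance $x$. Where the two thresholds differ, it has the form (2.1) with $q=2$ and $K=3$. Each regime matrix combines a muskrat row $(\alpha_1,\alpha_2)$ with a mink row $(\alpha_3,\alpha_4)$. The reported rows are in Table 2.

Table 2: Fitted slopes of Zhang *et al.* (2003)

| Region | Muskrat rows | Mink rows |
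|---|---|---|
| Western | $(0.856,-0.226)$, $(1.009,-0.226)$ | $(0.260,0.478)$, $(0.182,0.656)$ |
| Central | $(0.848,-0.208)$, $(1.024,-0.208)$ | $(0.220,0.534)$, $(0.351,0.534)$ |

Let $y$ denote log mink abundance. In the coordinates $(x-y,y)$, a regime matrix becomes
$$
\begin{pmatrix}\alpha_1-\alpha_3&\alpha_1+\alpha_2-\alpha_3-\alpha_4\\ \alpha_3&\alpha_3+\alpha_4\end{pmatrix}.
$$
Over the four combinations of rows, the largest spectral norm is below $0.91$ in the western region and below $0.99$ in the central region. Although two fitted slopes exceed one, the drift condition in C5 therefore holds and $\Lambda(1)<0$.

Under the remaining conditions, Theorem 3 applies to models with these slopes. For $\beta=2$ and $1<\nu<3$, it gives the rate $(NT)^{-1/2}$ up to logarithms for every $H\in[0,1]$. This supports pooling for the thresholds without postulating a nugget. The support is asymptotic: our estimator is designed to attain the rate, and it is not suitable for series of length 25.

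## Appendix – Proofs

### A.1 Preliminaries

Throughout, $T$ is large. The constants $c,C>0$ do not depend on $T$, on the site or on $r\in\mathcal R_T$. An event is *negligible* if its probability is $O(T^{-A})$ for every $A$, uniformly in these quantities. Polynomially many such events may be discarded together. Let $\mathcal F_t$ be generated by the noise up to time $t$, and let $P_y$ and $E_y$ refer to the chain $\xi$ started at $y$.

Put $d(y)=\min_k|y_1-r_k(s_0)|$, using the reference thresholds. All transition densities are uniformly bounded above, and uniformly bounded below on compact sets. Hence, for $\mathcal F_{t-1}$-measurable $z\ge0$ and $0<p\le1$,
$$
P\{d(\xi_t)\le z\mid\mathcal F_{t-1}\}\le C\min(z,1)\le Cz^p. \tag{A.1}
$$

The rest of this subsection uses C5. Its drift inequality persists for $r\in\mathcal R_T$ with a larger additive constant. Indeed, a point whose regime has changed is within distance one of the reference regime whose map is now applied to it, and $V$ is Lipschitz. Thus
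$$
V\{Y_{t+1}(s)\}\le\theta V\{Y_t(s)\}+C+C\|\varepsilon_{t+1}(s)\|,
$$
and the same holds for $\xi$. Outside a negligible event,
$$
\|\varepsilon_t(s)\|\le\ell\quad\text{and hence}\quad\|Y_t(s)\|\le C\ell\qquad(t\le T,\ s\in\mathcal S_N). \tag{A.2}
$$
The drift inequality also gives $E[V\{Y_{t+j}(s)\}\mid\mathcal F_t]\le\theta^jV\{Y_t(s)\}+C$ and $E_ye^{V(\xi_1)}\le Ce^{\theta V(y)}$.

Let $\bar b=\max\{1,\max_k\|B_k(s_0)\|\}$. Fix a closed ball $\mathcal C$, centred at the origin, which contains $Y_0(s_0)$ and whose interior meets every regime. By the last two bounds, we may take it so large that
$$
P\{Y_{t+j}(s)\notin\mathcal C\mid\mathcal F_t\}\le1/8\quad\text{if } j\ge\ell\text{ and }\|Y_t(s)\|\le\ell^2, \tag{A.3}
$$
and $E_ye^{V(\xi_1)}\le(e\bar b)^{-1}e^{V(y)}$ for $y\notin\mathcal C$. Iterating the latter inequality yields
$$
\sup_{y\in\mathcal C}\sup_iE_ye^{V(\xi_i)}<\infty,\qquad
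P_y(\xi_1,\dots,\xi_j\notin\mathcal C)\le Ce^{V(y)}(e\bar b)^{-j}. \tag{A.4}
$$

**Lemma 1.** *Let $0<p\le1$ and $f_m=\int_{\mathcal C}E_y[\|\Pi_{0,m}\|^p;\ \xi_{m-1}\in\mathcal C]\,dy$.*

(a) *If $\Lambda(p)<0$, then $E_y\|\Pi_{i,j}\|^p\le Ce^{-c(j-i)}$ for $y\in\mathcal C$ and $0\le i\le j$.*

(b) *If $\Lambda(p)>0$, then $f_m\ge e^{cm}$ for infinitely many $m$.*

*Proof.* Split the path $\xi_1,\dots,\xi_{j-1}$ at its first and last visits to $\mathcal C$. If the segment between them, endpoints included, has $m$ states, it has $j-m$ possible positions. Its first state has a bounded conditional density, so this segment contributes at most $Cf_m$. Bound every other matrix by $\bar b$, and apply (A.4) to the two outer segments. Including the paths with no visit, we obtain for every $y$
$$
E_y\|\Pi_{1,j}\|^p\le Ce^{V(y)}\Big\{e^{-j}+\sum_{m=1}^{j-1}(j-m)e^{-(j-m)}f_m\Big\}.
$$
Taking $y=0$ proves (b).

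The density of $\xi_1$ under $P_0$ is bounded below on $\mathcal C$, so $f_m\le CE_0\|\Pi_{1,m+1}\|^p$. If $\Lambda(p)<0$, the display therefore gives $E_y\|\Pi_{0,j}\|^p\le Ce^{V(y)-cj}$. The Markov property at time $i$ and (A.4) now give (a). ∎

### A.2 Proof of Theorem 1

Fix a window. Both the decision to record at time $t$ and the chosen site are $\mathcal F_t$-measurable. Each coordinate of the sum of the recorded noise terms is thus a martingale with conditionally Gaussian increments and total conditional variance at most $C\ell^4$. The norm of this sum exceeds $\ell^3/4$ with probability at most $Ce^{-c\ell^2}$. There are polynomially many windows. Outside a negligible event, therefore,
$$
\text{every average of $\ell^4$ recorded noise terms has norm at most }1/(4\ell). \tag{A.5}
$$

Assume (A.5), and let $\phi$ be accepted at $h$. Suppose that $|\phi_h-r|>3\tau$ throughout $s_0+hD_i$ for some $i$. By continuity, $\phi_h-r$ has constant sign there. For every $U$, both windows then lie on the same side of $r$. Their $y_1$-coordinates are within $o(1)$ of $\mathcal I$, so by C2 they lie in a single regime.

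Over the union of the two windows, $s$ varies by $O(\ell^{-3})$, $y$ varies by $O(\ell^{-2})$, and $\|y\|\le C\ell$. Thus $g$ varies by $O(\ell^{-2})$, and
$$
\|\bar Y^+-\bar Y^-\|\le1/(2\ell)+O(\ell^{-2})<1/\ell .
$$
This contradicts acceptance.

Each $D_i$ therefore contains a point $z_i$ with $|\phi(z_i)-r(s_0+hz_i)|\le3\tau$. The Taylor polynomial $\phi^*$ of $z\mapsto r(s_0+hz)$ has error at most $Ch^\beta\le\tau$ on the unit disc. Applying (2.2) to $\phi-\phi^*$ gives $|\phi(0)-r(s_0)|\le4C_0\tau$. If no candidate is accepted, the assertion holds because $\mathcal I$ is bounded. ∎

### A.3 An upper bound for near misses

From now on C1–C5 hold, and $T^cN^{-1/2}\le h\le T^{-c}$ for some $c>0$. Put
$$
\delta=h^\beta,\qquad\eta=h^H,\qquad w=\min(1,Nh^2\delta),\qquad\pi_p=\min(w,\ w^{1-p}\eta^p).
$$
Then $T^{-C}\le\delta\le\min(w,\eta)\le\pi_p$ for $0\le p\le1$.

**Proposition 1.** *Let $r=r^\circ$. Let $\mathcal M$ be the event that $|X_t(s)-r(s)|\le\delta$ for some $t\le T$ and some site with $\|s-s_0\|\le h$. Then*
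$$
P(\mathcal M)\le CTNh^2\delta. \tag{A.6}
$$
*If $H>0$, $0<p\le1$ and $\Lambda(p)<0$, then also*
$$
P(\mathcal M)\le\ell^C\big(Tw^{1-p}\eta^p+\eta^p\big). \tag{A.7}
$$

*Proof.* Only sites within $h$ of $s_0$ are considered. There are at most $CNh^2$ of them, and by C4 there is no near miss at time zero. At a later time $t$, the conditional probability of a near miss given $\mathcal F_{t-1}$ is at most $Cw$. This proves (A.6).

For (A.7), we show that all the sites usually follow a small number of reference paths. Let $\mathcal E$ be the event that (A.2) holds and that $\|\varepsilon_t(s)-\varepsilon_t(s_0)\|\le\ell\eta$ for all these sites and all $t\le T$. Its complement is negligible by C4.

*Step 1: following a reference path.* A reference path is a copy of $\xi$ started at a fixed time $u$ from a fixed point of $\mathcal C$, and driven by the actual noise at $s_0$. For such a path put
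$$
\Delta_t=\ell^2\eta\sum_{i=u}^t\|\Pi_{i,t}\|\ \ge\ \ell^2\eta .
$$
For $t>u$ this is $\mathcal F_{t-1}$-measurable. Since $p\le1$, Lemma 1(a) gives
$$
E\Delta_t^p\le C(\ell^2\eta)^p. \tag{A.8}
$$

Suppose that $\mathcal E$ holds, that $\|Y_u(s)-\xi_u\|\le\rho$, and that $d(\xi_j)>\rho\|\Pi_{u,j}\|+\Delta_j$ for $u\le j<t$. We claim that
$$
\|Y_t(s)-\xi_t\|+\max_k|r_k(s)-r_k(s_0)|\le\rho\|\Pi_{u,t}\|+\Delta_t. \tag{A.9}
$$
The second term on the left is $O(h)$, and $h\le\eta$, so (A.9) holds at time $u$. If it holds at time $j<t$, the two paths are in the same regime at that time, and
$$
Y_{j+1}(s)-\xi_{j+1}=B(\xi_j)\{Y_j(s)-\xi_j\}+O(\ell\eta).
$$
Solving this recursion proves (A.9) by induction.

*Step 2: early times.* Use the path started from $Y_0(s_0)$ at $u=0$, with $\rho=C\eta$. Then $\rho\|\Pi_{0,j}\|\le\Delta_j$. On $\mathcal E$, a near miss before time $3\ell^4$ forces $d(\xi_j)\le3\Delta_j$ for some $j<3\ell^4$. This is impossible for $j=0$, because $d(\xi_0)>0$ and $\ell^2\eta\to0$. By (A.1) and (A.8), the probability of such a near miss is at most $\ell^C\eta^p$.

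*Step 3: every site joins a reference path.* Fix $t\ge3\ell^4$. Let $\rho$ be a small constant, and take a finite $\rho$-net of $\mathcal C$. At each of the times $u=t-2i\ell^2$, $1\le i\le\ell^2$, start a reference path from every net point $y$ with $d(y)>3\rho$. This gives $O(\ell^2)$ paths.

Call $u$ *successful* for site $s$ if $Y_u(s)\in\mathcal C$, $d\{Y_u(s)\}>4\rho$, and the path started at time $u$ from the net point nearest to $Y_u(s)$ satisfies
$$
d(\xi_j)>2\rho\|\Pi_{u,j}\|\qquad(u\le j\le u+\ell^2).
$$
Success is $\mathcal F_{u+\ell^2}$-measurable. Suppose that $\|Y_{u-\ell^2}(s)\|\le\ell^2$. By (A.3), (A.1) and Lemma 1(a), the conditional probability of failure given $\mathcal F_{u-\ell^2}$ is at most $1/8+C\rho+C\rho^p$. Fix $\rho$ so that this is at most $1/2$.

Successive conditioning shows that the probability that $\mathcal E$ holds and all $\ell^2$ times fail is at most $2^{-\ell^2}$. Outside a negligible event, therefore, every site has a successful time. By Lemma 1(a) and Markov's inequality, we may also assume that every reference path satisfies $\rho\|\Pi_{u,j}\|\le\eta\le\Delta_j$ for $u+\ell^2\le j\le t$.

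*Step 4: a near miss at time $t$.* Let $\mathcal B$ be the event that some reference path has $\Delta_t>w$, or has $d(\xi_j)\le2\Delta_j$ for some $u\le j<t$. The case $j=u$ cannot occur, since $d(\xi_u)>3\rho$. We have $\mathcal B\in\mathcal F_{t-1}$, and (A.1) and (A.8) give $P(\mathcal B)\le\ell^C(\eta/w)^p$. Hence $\mathcal B$ and a near miss at time $t$ occur together with probability at most
$$
CwP(\mathcal B)\le\ell^Cw^{1-p}\eta^p .
$$

Outside $\mathcal B$ and the negligible events above, Step 1 applies to each site and its successful path. A near miss then implies that some reference path has $d(\xi_t)\le\delta+2\Delta_t$ and $\Delta_t\le w$. For one path, this has probability at most
$$
C\delta+CE[\Delta_t;\ \Delta_t\le w]\le C\delta+Cw^{1-p}E\Delta_t^p\le\ell^Cw^{1-p}\eta^p .
$$
Summing over the paths and over $t$ proves (A.7). ∎

### A.4 A lower bound for near misses

Let $\Pi^s_{i,j}$ be the analogue of $\Pi_{i,j}$ formed along $Y_t(s)$ with the matrices $B_k(s)$. Let $e_1$ be the first coordinate vector.

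**Lemma 2.** *Assume C6, $0<p\le1$ and $\Lambda(p)>0$. There are $c_1\in(0,1]$ and a compact set $\mathcal G\subset\{y:d(y)\ge c_1\}$ with the following property. Let $r\in\mathcal R_T$, $\|s-s_0\|\le h$ and $Q\ge1$, and start the chain at site $s$ from any point of $\mathcal C$. With probability at least $cQ^{-p}$, there is an index $1\le j\le C(1+\log Q)$ such that*
$$
Y_1(s),\dots,Y_{j-1}(s)\in\mathcal G,\qquad|e_1'\Pi^s_{1,j}e_1|\ge Q .
$$

*Proof.* Let $\mathcal W$ be the set of products of fewer than $q$ of the matrices $B_k(s_0)$, including the identity. For $v\ne0$, consider the span of the images of $v$ under products of length at most $i$. It grows strictly with $i$ until it is invariant, and by C6 it is then $\mathbb R^q$. Thus $\{Wv:W\in\mathcal W\}$ spans $\mathbb R^q$. By compactness, there is $c_2\in(0,1]$ such that
$$
\max_{W\in\mathcal W}|a'Wv|\ge c_2\|a\|\|v\|,\qquad
\max_{W\in\mathcal W}\|MWv\|\ge c_2\|M\|\|v\| \tag{A.10}
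$$
for all vectors $a,v$ and matrices $M$. The second inequality follows from the first on taking $a=M'x$, where $x$ is a leading left singular vector of $M$.

Let $m$ be one of the large integers in Lemma 1(b). Let $\mu$ be the measure on paths $(\xi_0,\dots,\xi_{m-1})$ obtained by giving $\xi_0$ Lebesgue measure on $\mathcal C$. Paths with $\|\Pi_{0,m}\|<1$ contribute a bounded amount to $f_m$. The other values of this norm fall in $O(m)$ dyadic ranges. Hence there is $\Xi\ge1$ with
$$
\mu\big(\|\Pi_{0,m}\|\ge\Xi,\ \xi_{m-1}\in\mathcal C\big)\ge F_m\Xi^{-p},\qquad F_m=ce^{cm}/m .
$$
The total mass of $\mu$ does not depend on $m$, so $\Xi\to\infty$ with $m$.

Fix a small closed ball in the interior of each regime, inside $\mathcal C$. Choose a compact set $\mathcal G$, depending on $m$, which avoids the thresholds and contains these balls. Take it so large that restricting the paths to $\mathcal G$ removes at most half of the measure in the last display. By (A.10), for each $v\ne0$ there is then a word $W\in\mathcal W$ such that the paths with
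$$
\xi_0,\dots,\xi_{m-1}\in\mathcal G,\qquad\xi_{m-1}\in\mathcal C,\qquad\|\Pi_{0,m}Wv\|\ge c_2\Xi\|v\|
$$
have $\mu$-measure at least $F_m\Xi^{-p}/(2|\mathcal W|)$.

Now consider the chain at site $s$, currently in $\mathcal C$. In one *stage*, it visits the small balls in the order that produces $W$, and then follows one of the paths just described. The transitions into the balls, and into the first state of that path, have densities bounded below independently of $m$.

For fixed $m$ and large $T$, the points of $\mathcal G$ have the same regimes at $s$ as in the reference model at $s_0$. The transition densities on $\mathcal G\times\mathcal G$, and matrix products of bounded length, converge uniformly to those of the reference model. A stage therefore has probability at least $cF_m\Xi^{-p}$, with $c$ independent of $m$. Its matrix product multiplies the length of $v$ by at least $\Gamma=c_2\Xi/2$. Fix $m$ so large that $\Gamma\ge2$ and $cF_m\Xi^{-p}\ge\Gamma^{-p}$. This fixes $\mathcal G$ and $c_1$.

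Starting with $v=e_1$, run $\lceil\log(2Q/c_2)/\log\Gamma\rceil$ stages, choosing each word from the current vector. With probability at least $cQ^{-p}$, all of them occur, and the resulting vector has length at least $2Q/c_2$. By (A.10), one further word makes its first coordinate at least $Q$ in absolute value. This last word costs only a constant factor in probability. ∎

**Proposition 2.** *Let $p=1$, or let C6 hold with $0<p<1$ and $\Lambda(p)>0$. Let $\mathcal D$ be the set of sites in $s_0+hD_i$. For $s\in\mathcal D$, let $\mathcal T(s)$ be the product of an interval of length $\delta$ and a cube of side $\ell^{-2}$ in $\mathbb R^{q-1}$, all these sets being non-random and contained in a fixed bounded set. If $T\pi_p\ge\ell^{2q+7}$, then outside a negligible event there are at least $\ell^4$ times $t<T$ at which $Y_t(s)\in\mathcal T(s)$ for some $s\in\mathcal D$.*

*Proof.* By C3, the number $n=|\mathcal D|$ is of order $Nh^2$. Summing over dyadic annuli gives
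$$
\sum_{s\in\mathcal D\setminus\{s'\}}\|s-s'\|^{-H}\le Cn/\eta\qquad(s'\in\mathcal D). \tag{A.11}
$$
Put $Q=1$ if $p=1$, and $Q=\max(1,c_1w/\eta)$ otherwise. Suppose that at some time at least half the sites of $\mathcal D$ have states in $\mathcal C$. Relabel that time as zero, and condition on the past.

*Step 1: first moment.* Let $G_j(s)$ be the event that

- $j$ is the first positive index with $|e_1'\Pi^s_{1,j}e_1|\ge Q$;
- $Y_1(s),\dots,Y_{j-1}(s)\in\mathcal G$;
- $Y_j(s)\in\mathcal T(s)$.

When $Q=1$, the first two requirements simply say that $j=1$, and Lemma 2 is not needed. In all cases they are $\mathcal F_{j-1}$-measurable. For a site starting in $\mathcal C$, they also ensure that $Y_{j-1}(s)$ is bounded. Lemma 2 and the lower bound on transition densities give, for such a site,
$$
\sum_{j\le C\ell}P\{G_j(s)\}\ge cQ^{-p}\delta\,\ell^{-2(q-1)} .
$$
We can therefore fix $j\le C\ell$ such that $Z=\sum_{s\in\mathcal D}\mathbf 1_{G_j(s)}$ satisfies
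$$
EZ\ge\ell^{-2q}\,n\delta\,Q^{-p}. \tag{A.12}
$$

*Step 2: second moment.* Take $s\ne s'$, and let $z$ be the first coordinate of $\varepsilon_1(s)$. Condition on all other noise variables at $s$ and on all the noise at $s'$. This determines $G_j(s')$. By C1 and C4, $z$ remains normal, with standard deviation at least $c\|s-s'\|^H$.

Suppose that two values $z$ and $\tilde z$, with $|z-\tilde z|\le\eta$, both produce $G_j(s)$. As long as the two resulting paths have passed through the same regimes, their first coordinates at time $t$ differ by $e_1'\Pi^s_{1,t}e_1(z-\tilde z)$. If $1\le t<j$, then $Q>1$, and this difference is smaller in absolute value than $Q\eta\le c_1$. Both states lie in $\mathcal G$, so their regimes agree at time $t$ as well. By induction the formula holds at time $j$, and it gives $Q|z-\tilde z|\le\delta$.

The values of $z$ that produce $G_j(s)$ thus occupy measure at most $\delta/Q$ in any interval of length $\eta$. Partition the line into such intervals. The suprema of a normal density $\varphi$ over these intervals sum to at most $\eta^{-1}+2\|\varphi\|_\infty$. Since $\|s-s'\|\le2h$, we conclude that
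$$
P\{G_j(s)\cap G_j(s')\}\le C(\delta/Q)\,\|s-s'\|^{-H}\,P\{G_j(s')\}.
$$
By (A.11), $EZ^2\le EZ\{1+Cn\delta/(Q\eta)\}$. The Cauchy–Schwarz inequality and (A.12) now give
$$
P(Z>0)\ge\frac{(EZ)^2}{EZ^2}\ge c\,\ell^{-2q}Q^{-p}\min(n\delta,Q\eta)\ge c\,\ell^{-2q}\pi_p. \tag{A.13}
$$
For $p=1$, the last inequality uses $\pi_1=\min(w,\eta)$. For $p<1$, it uses $Q\eta\ge c_1w$ and $Q^{-p}\ge\min(1,\eta/w)^p$.

*Step 3: repetition.* Divide time into blocks of length $\ell^2$. Suppose that all states have norm at most $\ell^2$ at the start of a block. By (A.3), with conditional probability at least $3/4$, at least half the sites of $\mathcal D$ are in $\mathcal C$ after $\ell$ steps. By (A.13), the block then contains a hit of a target set with conditional probability at least $c\ell^{-2q}\pi_p$.

Call a block successful if it contains a hit, or if the norm bound fails at its start. The number of successful blocks stochastically dominates a binomial variable with mean at least $cT\ell^{-2q-2}\pi_p\ge c\ell^5$. By Chernoff's inequality, it is at least $\ell^4$ outside a negligible event. By (A.2), failures of the norm bound are also negligible. ∎

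### A.5 Proofs of Theorems 2 and 3

We first reduce both risk bounds to the two propositions.

*Upper reduction.* Suppose that $h$ is a power of two, and that $h$ and $p$ satisfy the conditions of Proposition 2. Round the coefficients of the Taylor polynomial $\phi^*$ to multiples of $h^\beta$. This gives a candidate $\phi$ with $|\phi_h-r|\le Ch^\beta=o(\tau)$ within distance $h$ of $s_0$.

Take the cube $U$ containing $(y_2^*,\dots,y_q^*)$. For every $i$, the windows $\mathcal A^+$ and $\mathcal A^-$ lie in the regimes just above and just below $r$. They contain the targets
$$
\mathcal T^\pm(s)=\{y_1:|y_1-r(s)\mp2\tau|\le\delta/2\}\times U .
$$
By Proposition 2, all these windows have at least $\ell^4$ visiting times outside a negligible event. By (A.5), the difference $\bar Y^+-\bar Y^-$ is then within $o(1)$ of the nonzero jump at $y^*$. Thus $\phi$ is accepted and $\hat h\le h$. Since $\mathcal I$ is bounded, Theorem 1 gives
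$$
\sup_{r\in\mathcal R_T}E|\hat r-r(s_0)|\le C\ell h^\beta. \tag{A.14}
$$

*Lower reduction.* Let $\psi$ be smooth and supported in the unit disc, with $0\le\psi\le\psi(0)=1$. For a small constant $c_0\le1$, the function
$$
r^1(s)=r^\circ(s)+c_0h^\beta\psi\{(s-s_0)/h\}
$$
belongs to $\mathcal R_T$. Drive the models with thresholds $r^\circ$ and $r^1$ by the same noise. Outside the event $\mathcal M$ of Proposition 1, induction on $t$ shows that they produce identical data. The two errors of any estimator then sum to at least $c_0h^\beta$. Hence
$$
\inf_{\tilde r}\sup_{r\in\mathcal R_T}E|\tilde r-r(s_0)|\ge\tfrac12c_0h^\beta\{1-P(\mathcal M)\}. \tag{A.15}
$$

**Proof of Theorem 2.** Since $\nu>2/\beta$, we have $0<\gamma\le(1+\nu)/(\beta+2)<\nu/2$. For small $\epsilon>0$, the bandwidths $T^{-\gamma\pm\epsilon}$ are therefore in the range allowed in Section A.3. Observe also that
$$
\pi_\kappa=\min\big\{Nh^{\beta+2},\ \ (Nh^{\beta+2})^{1-\kappa}h^{H\kappa},\ \ h^{H\kappa}\big\}.
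$$

First take a power of two $h$ of order $T^{-\gamma+\epsilon}$. By (3.2), $T\pi_\kappa\ge T^c$ for some $c>0$. If $\kappa=1$, put $p=1$. Otherwise choose $p\in(\kappa,1)$ so close to $\kappa$ that
$$
T\pi_p\ge T\pi_\kappa\,\eta^{p-\kappa}\ge T^{c/2}.
$$
By (3.1), Proposition 2 applies. Thus (A.14) bounds the risk of $\hat r$ by $C\ell\,T^{-\beta(\gamma-\epsilon)}$.

Next take $h=T^{-\gamma-\epsilon}$. If $\gamma=(1+\nu)/(\beta+2)$, then (A.6) gives $P(\mathcal M)\to0$. Otherwise $H\kappa>0$, and one of the last two terms attains the minimum in (3.2). Then $Tw^{1-\kappa}\eta^\kappa\le T^{-c}$ for some $c>0$. Choose $p\in(0,\kappa)$ so close to $\kappa$ that $Tw^{1-p}\eta^p\le T^{-c/2}$. By (3.1) and (A.7), again $P(\mathcal M)\to0$. In both cases (A.15) bounds the minimax risk below by $cT^{-\beta(\gamma+\epsilon)}$.

Since $\epsilon$ is arbitrarily small, the theorem follows. ∎

**Proof of Theorem 3.** Put $h_*=\max\{(NT)^{-1/(\beta+2)},T^{-1/H}\}$, omitting the second term if $H=0$. Let $A$ be a large constant.

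For a power of two $h$ of order $\ell^Ah_*$, we have $T\pi_1\ge\ell^{2q+7}$. Proposition 2 with $p=1$ and (A.14) give the upper bound.

For the lower bound take $h=\ell^{-A}h_*$. If the first term attains the maximum in $h_*$, then (A.6) gives $P(\mathcal M)=o(1)$. For large $T$, the second term can attain it only if $H(1+\nu)\ge\beta+2$. In that case $H>0$, and $\Lambda(1)<0$ by hypothesis, so (A.7) with $p=1$ gives $P(\mathcal M)=o(1)$. The lower bound follows from (A.15). ∎
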